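# On the Approximation of Heterogeneous Multi-Agent Reinforcement Learning by Mean Field Control, Uniformly in the Number of Classes and in Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean field control (MFC) replaces a large cooperative multi-agent reinforcement learning (MARL) problem by a deterministic one. Consider $N$ agents in classes of sizes $N_1,\dots,N_K$, with at most $D$ states and actions each, coupled through their joint distribution. Mondal et al. (2022) bound the resulting error by a multiple of $e_1=\frac{\sqrt D}{N}\sum_k\sqrt{N_k}$ when the discount factor satisfies $\gamma S_P<1$, where $S_P$ is a Lipschitz constant. We show that the classical MFC model cannot beat $e_1$, and we analyse a finite-size corrected model instead. (1) Under the same assumptions, its error is $\mathcal O(\sqrt{D/N})$ for every $K\le N$, and this rate is optimal. (2) If policies and transitions are Lipschitz in Hellinger distance, the population follows the corrected dynamics up to a one-step defect $\mathcal O(\sqrt{(t+1)/N})$ at time $t$, whatever $K$, $D$ and the interaction strength. Under a minorization condition, the defect is $\mathcal O(1/\sqrt N)$ for all time. The value error is then $\mathcal O(1/\sqrt N)$ at every discount factor for which the mean-field value is Lipschitz. (3) For interactions through aggregate distributions, we remove the dependence on $K$ for the classical model itself.

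**Keywords:** multi-agent learning, heterogeneous populations, mean-field control, finite-size correction, algorithmic stability

## 1. Introduction

Large teams are rarely made of identical members. Vehicles in a fleet, or devices on a power grid, may each have their own costs and dynamics. Since the joint state space grows exponentially with the team, one would like to plan with a mean-field model that tracks only one distribution per type of agent.

Mondal, Agarwal, Aggarwal and Ukkusuri (2022) justified this reduction for $K$ classes. Their main result (Theorem 1 there) has two limitations. For classes of equal size its error is of order $\sqrt{KD/N}$, which is uninformative when classes are small. It also needs $\gamma S_P<1$, because the bound on the distance between the population and its mean-field trajectory grows like $S_P^t$.

There is a natural remedy for each limitation, but the two do not combine. To avoid exponential growth, one usually treats the empirical distribution as an approximate mean-field trajectory, and its one-step defect is of order $e_1$. To avoid $e_1$, one can couple the population with independent agents, and this brings back $S_P^t$. Our main contribution is a different approximate trajectory, whose defect involves neither $K$ nor $S_P^t$.

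### 1.1 Key Contributions

The corrected model averages rewards, transitions and decision rules over the sampling noise of an independent population. Under the assumptions of Mondal et al., it improves $e_1$ to $\sqrt{D/N}$ (Theorem 1).

Under a Hellinger-Lipschitz condition, we bound the one-step defect with no restriction on the interaction strength (Theorem 2). The proof gives each agent a shadow that feels the population but does not influence it. Exchanging one agent with its shadow barely changes the joint law, even if the dynamics is unstable. It follows that $\gamma S_P<1$ can be replaced by the weaker requirement of a Lipschitz mean-field value, with an error free of both $K$ and $D$ (Theorem 3).

Theorem 4 improves the other two approximation theorems of Mondal et al., and Theorem 5 gives lower bounds. In particular, the change of model in Theorems 1–3 is unavoidable.

## 2. Related Work

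**Error bounds for MFC:** Gu et al. (2021) obtained the rate $N^{-1/2}$ for identical agents. Motte and Pham (2023) treat every discount factor, with an error that is a power of the empirical-measure rate. Laurière and Talbi (2026) obtain the empirical-measure rate on finite horizons when the value functions are Lipschitz. The last two papers compare optimal values over centralized controls, whereas we, like Mondal et al., compare values uniformly over Lipschitz policies. On the space of state–class pairs, the empirical-measure rate grows with $K$.

**Heterogeneous populations:** Mekkaoui and Pham (2026) allow a continuum of labels, assuming coefficients that are Lipschitz in the label. Allmeier and Gast (2022) treat fully heterogeneous uncontrolled systems in which each transition involves boundedly many agents. Ying (2026) studies steady states under stability assumptions. Here the classes may be unrelated, and the dependence on the joint distribution may be nonlinear and nonsmooth.

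**Finite-size corrections:** Averaging coefficients over independent agents is not our idea. It is a variant of the factored approximation of Boyen and Koller (1998), and is close to the mean drift of Talebi et al. (2017). The coupling behind Theorem 1 follows Sznitman (1991).

**Algorithmic stability:** Exchanging a data point with a ghost copy is a standard route to generalization bounds (Bousquet and Elisseeff, 2002; Steinke and Zakynthinou, 2020). Composing stability over adaptive rounds is central to adaptive data analysis (Bassily et al., 2016; Feldman and Steinke, 2018). We adapt both ideas to agents that evolve and depend on one another.

## 3. Model for the Heterogeneous Population

Agent $i\in[N]$, $N\ge2$, belongs to class $k(i)\in[K]$, and class $k$ has $N_k$ members. The state and action spaces $\mathcal X,\mathcal U$ are finite, and $D=\max\{|\mathcal X|,|\mathcal U|\}$. At time $t$, agent $i$ has state $x_i^t$ and action $u_i^t$. The joint empirical distributions are
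$$\mu_t^N(x,k)=\tfrac1N\#\{i:k(i)=k,\ x_i^t=x\},\qquad \nu_t^N(u,k)=\tfrac1N\#\{i:k(i)=k,\ u_i^t=u\}.$$
The initial states are fixed. Given the past, the agents independently draw
$$u_i^t\sim\pi_i^t(x_i^t,\mu_t^N),\qquad\text{and then}\qquad x_i^{t+1}\sim P_i(x_i^t,u_i^t,\mu_t^N,\nu_t^N).$$
Agent $i$ earns $r_i(x_i^t,u_i^t,\mu_t^N,\nu_t^N)$. The functions $\pi_i^t,P_i,r_i$ depend on $i$ only through $k(i)$.

The following are the hypotheses of Theorem 1 of Mondal et al. They are needed only for distributions with class marginals $N_k/N$.

**Assumption 1.** For all arguments, $|r_i|\le M_R$ and
$$|r_i(x,u,\mu,\nu)-r_i(x,u,\mu',\nu')|\le L_R\,(|\mu-\mu'|_1+|\nu-\nu'|_1),$$
$$|P_i(x,u,\mu,\nu)-P_i(x,u,\mu',\nu')|_1\le L_P\,(|\mu-\mu'|_1+|\nu-\nu'|_1).$$

**Assumption 2.** For all arguments, $|\pi_i^t(x,\mu)-\pi_i^t(x,\mu')|_1\le L_Q|\mu-\mu'|_1$.

Let $\Pi$ be the set of policies satisfying Assumption 2. A policy is *local* if it ignores $\mu$. We keep the constants
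$$S_R=M_R(1+L_Q)+L_R(2+L_Q),\qquad S_P=(1+L_Q)+L_P(2+L_Q).$$

## 4. Value Function and Two Mean Field Models

### 4.1 Value Function

Let $R_t^N=\frac1N\sum_i r_i(x_i^t,u_i^t,\mu_t^N,\nu_t^N)$. For $\gamma\in[0,1)$, the value of a policy is $v^N=\sum_{t\ge0}\gamma^t\,\mathbb ER_t^N$.

### 4.2 Classical and Corrected Models

A *profile* is a family $q=(q_i)_{i\in[N]}$ of distributions on $\mathcal X$ in which $q_i$ depends only on the class and initial state of $i$. It thus has at most $K|\mathcal X|$ distinct entries. We write $\|q-q'\|=\frac1N\sum_i|q_i-q_i'|_1$. The initial profile $q_0$ consists of the point masses at the initial states.

A mean-field step uses *tables* $\tilde\pi_i(x)$, $\tilde P_i(x,u)$, $\tilde r_i(x,u)$. With $\tilde a_i(x,u)=q_i(x)\tilde\pi_i(x)(u)$, the next profile and the reward are
$$\Big(\sum_{x,u}\tilde a_i(x,u)\tilde P_i(x,u)\Big)_{i\in[N]}\qquad\text{and}\qquad\frac1N\sum_i\sum_{x,u}\tilde a_i(x,u)\tilde r_i(x,u).\tag{1}$$
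To define the tables, draw a *sample population* $\hat x_i\sim q_i$, $\hat u_i\sim\tilde\pi_i(\hat x_i)$, independently over $i$. Let $\hat\mu,\hat\nu$ be its empirical distributions. The **classical model** uses
$$\tilde\pi_i(x)=\pi_i^t(x,\mathbb E\hat\mu),\quad \tilde P_i(x,u)=P_i(x,u,\mathbb E\hat\mu,\mathbb E\hat\nu),\quad \tilde r_i(x,u)=r_i(x,u,\mathbb E\hat\mu,\mathbb E\hat\nu).\tag{2}$$
The **corrected model** moves the expectations outside:
$$\tilde\pi_i(x)=\mathbb E\,\pi_i^t(x,\hat\mu),\quad \tilde P_i(x,u)=\mathbb E\,P_i(x,u,\hat\mu,\hat\nu),\quad \tilde r_i(x,u)=\mathbb E\,r_i(x,u,\hat\mu,\hat\nu).\tag{3}$$
Neither definition is circular, since $\tilde\pi$ involves only the sampled states.

Denote the two quantities in (1) by $P_t^{\rm MF}(q),r_t^{\rm MF}(q)$ under (2), and by $P_t^{\rm C}(q),r_t^{\rm C}(q)$ under (3). Both models are deterministic. Their discounted values from profile $q$ at time $t$ are $V_t^{\rm MF}(q)$ and $V_t^{\rm C}(q)$, so that, for example, $V_t^{\rm C}=r_t^{\rm C}+\gamma V_{t+1}^{\rm C}\circ P_t^{\rm C}$. Put $v^{\rm MF}=V_0^{\rm MF}(q_0)$ and $v^{\rm C}=V_0^{\rm C}(q_0)$. Summing (1) over each class shows that $v^{\rm MF}$ is exactly the mean-field value of Mondal et al.

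## 5. Corrected MFC as an Approximation of MARL with Assumptions 1 and 2

Define
$$\mathcal E(\delta)=\sum_{t\ge0}\gamma^t\min\{2M_R,\ S_RS_P^t\,\delta\}.$$

**Theorem 1.** *Under Assumptions 1 and 2, for all class sizes and initial states,*
$$|v^N-v^{\rm C}|\le\mathcal E\Big(\sqrt{\tfrac DN}+\tfrac2N\Big).$$
*In particular, if $\gamma S_P<1$, then*
$$|v^N-v^{\rm C}|\le\frac{S_R}{1-\gamma S_P}\Big(\sqrt{\tfrac DN}+\tfrac2N\Big).$$

For classes of equal size this gains a factor $\sqrt K$ over $e_1$, and it remains informative when $K=N$. If $\gamma S_P>1$, splitting the sum where $S_P^t\delta$ reaches $1$ gives $\mathcal E(\delta)=\mathcal O(\delta^{\log(1/\gamma)/\log S_P})$. Exponents of this form appear in Motte and Pham (2023).

**Corollary 1.** *If a local policy is $\epsilon$-optimal for $v^{\rm C}$ among local policies, then it is $\big(\epsilon+2\mathcal E(\sqrt{D/N}+2/N)\big)$-optimal for $v^N$ over all of $\Pi$.*

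### 5.1 Proof Outline

The details are in Appendix A.

*Step 1:* Run independent agents using the tables (3). Their empirical distribution need not concentrate. Each decision rule and transition law evaluated at it does concentrate, because it has at most $D$ coordinates.

*Step 2:* Couple these agents with the real ones. The probability of disagreement obeys a linear recursion with factor $S_P$.

## 6. Approximation without Exponential Growth under Assumption 3

Let $h(p,p')=|\sqrt p-\sqrt{p'}|_2$ be the Hellinger distance. By Cauchy–Schwarz, $|p-p'|_1\le2h(p,p')$.

**Assumption 3.** For some $\ell\ge0$ and all arguments,
$$h\big(\pi_i^t(x,\mu),\pi_i^t(x,\mu')\big)\le\ell|\mu-\mu'|_1,$$
$$h\big(P_i(x,u,\mu,\nu),P_i(x,u,\mu',\nu')\big)\le\ell\,(|\mu-\mu'|_1+|\nu-\nu'|_1).$$

The constant $\ell$ may be arbitrarily large. A softmax of $G$-Lipschitz logits satisfies the condition with $\ell=G/2$. An $L$-Lipschitz kernel satisfies it with $\ell=L/(2\sqrt p)$ if every entry that varies with $(\mu,\nu)$ is at least $p$.

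Let $\rho\in[0,1]$ be any number such that $P_i(x,u,\mu,\nu)\ge\rho\,\psi_{k(i)}$ entrywise, for some fixed distributions $\psi_k$. The choice $\rho=0$ is always allowed, with $2/\rho^2=\infty$. Set
$$\eta_t=\sqrt{\frac{\min\{t+1,\,2/\rho^2\}}{N}},\qquad C_1=(2M_R+4L_R)(1+2\ell)(1+12\ell),\qquad C_2=4\ell(3+4\ell)(1+12\ell).$$
Define random profiles by $Q_0=q_0$ and
$$Q_{i,t+1}=\sum_{x,u}Q_{i,t}(x)\,\pi_i^t(x,\mu_t^N)(u)\,P_i(x,u,\mu_t^N,\nu_t^N).\tag{4}$$
Thus $Q_{i,t}$ is the law of a passive copy of agent $i$ exposed to the realized population.

**Theorem 2.** *Under Assumptions 1–3, for every $t\ge0$,*
$$\big|\mathbb ER_t^N-\mathbb E\,r_t^{\rm C}(Q_t)\big|\le C_1\eta_t,\qquad \mathbb E\big\|Q_{t+1}-P_t^{\rm C}(Q_t)\big\|\le C_2\eta_t .$$

The $N$-agent system therefore earns nearly the rewards of the corrected model driven by a small random perturbation. No stability of the mean-field dynamics is assumed, and neither $K$ nor $D$ appears. When $\rho>0$, the bounds are uniform in time.

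**Theorem 3.** *Let Assumptions 1–3 hold, let $\gamma\in[0,1)$ be arbitrary, and put $H=\min\{(1-\gamma)^{-1},2/\rho^2\}$. Let $(V_t)$ be uniformly bounded, $\Lambda$-Lipschitz functions on profiles with $|r_t^{\rm C}+\gamma V_{t+1}\circ P_t^{\rm C}-V_t|\le\varepsilon$ for all $t$. Then*
$$|v^N-V_0(q_0)|\le\frac{\varepsilon}{1-\gamma}+\frac{C_1+\Lambda C_2}{1-\gamma}\sqrt{\frac HN}.\tag{5}$$
*In particular, if the $V_t^{\rm C}$ are $\Lambda$-Lipschitz, then*
$$|v^N-v^{\rm C}|\le\frac{C_1+\Lambda C_2}{1-\gamma}\sqrt{\frac HN}.\tag{6}$$

If $\gamma S_P<1$, one can take $\Lambda=S_R/(1-\gamma S_P)$ in (6), by Lemma 3. The next example, verified in Appendix B.4, shows that $\Lambda$ can stay bounded far beyond that range.

**Example (congestion).** Take $\mathcal X=\{0,1\}$, one action, and
$$P_i(x,\mu)(1)=b_{k(i)}+\tfrac x2-g\big(\mu(1,1),\dots,\mu(1,K)\big).$$
Here $b_k\in[\frac14,\frac38]$, and $g$ is any function with values in $[0,\frac18]$ that is nondecreasing and $1$-Lipschitz in each argument. Then $S_P=3$, so the condition $\gamma S_P<1$ reads $\gamma<1/3$. However, $\Lambda\le6S_R$ for every $\gamma$. Hence $(1-\gamma)|v^N-v^{\rm C}|\le C(M_R+L_R)/\sqrt N$ for all $\gamma$ and $K$, with a universal constant $C$.

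### 6.1 Proof Outline

The details are in Appendix B.

*Step 1:* Give each agent a passive shadow. Conditionally on the real trajectory, the shadows are independent with laws $Q_{i,t}$.

*Step 2:* Exchange one agent with its shadow. This moves each of $\mathcal O(N)$ independent draws by $\mathcal O(1/N)$ in Hellinger distance. Squared distances add, so each time step costs $\mathcal O(1/N)$, and earlier costs are never amplified.

*Step 3:* Symmetrize over all exchanges, one at a time. This shows that the real and shadow populations generate almost the same decision rules, transitions and expected rewards.

*Step 4:* Sum the Bellman equation along $(Q_t)$.

## 7. Improved Results for Per-Class and Aggregate Distributions

Mondal et al. study two further settings. In the *per-class* setting, the coefficients depend on the distributions $\frac N{N_k}\mu(\cdot,k)$ and $\frac N{N_k}\nu(\cdot,k)$, $k\in[K]$. They have Lipschitz constants $\bar L_R,\bar L_P,\bar L_Q$ for the $L_1$ distance summed over classes. The associated constants are
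$$\bar S_R=M_R(1+\bar L_Q)+\bar L_R(2+K\bar L_Q),\qquad \bar S_P=(1+K\bar L_Q)+K\bar L_P(2+K\bar L_Q).$$
In the *aggregate* setting, Assumptions 1 and 2 hold with the distances taken between the marginals on $\mathcal X$ and on $\mathcal U$.

**Theorem 4.**

*(a) In the per-class setting, if $\gamma\bar S_P<1$, then*
$$|v^N-v^{\rm C}|\le\frac{3\bar S_R}{1-\gamma\bar S_P}\Big(D\sum_k\frac1{N_k}\Big)^{1/2}.$$

*(b) In the aggregate setting, the classical model satisfies $|v^N-v^{\rm MF}|\le\mathcal E(\sqrt{D/N})$.*

*(c) In the aggregate setting, suppose also that Assumption 3 holds and the $V_t^{\rm MF}$ are $\Lambda$-Lipschitz. Then, for every $\gamma$, the bound (5) holds for $|v^N-v^{\rm MF}|$ with $\varepsilon=(S_R+\Lambda S_P)\sqrt{D/N}$.*

Part (a) replaces the factor $\sum_kN_k^{-1/2}$ of their Theorem 2 by the corresponding Euclidean norm. Part (b) removes the term $\frac1N\sum_k\sqrt{N_k}$ from their Theorem 3, with the same assumptions and the same approximating model. The proofs are in Appendix C.

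## 8. Lower Bounds

**Theorem 5.**

*(a) Fix any class sizes and any $d\ge2$, and let $\bar e=\frac1N\sum_k\min\{N_k,\sqrt{dN_k}\}$. There is a model with $|\mathcal X|=d$, two actions, constant transition laws, $M_R=2$ and $L_R=1$, in which some local policy has*
$$|v^N-v^{\rm MF}|\ge\frac{\gamma\bar e}{4(1-\gamma)}.$$
*Moreover, every local policy that is optimal for $v^{\rm MF}$ is at least $\frac{\gamma\bar e}{8(1-\gamma)}$-suboptimal for $v^N$.*

*(b) There are universal constants $c,C>0$ with the following property. For $m\ge2$ and $N\ge Cm$, there are dynamics with one class, one action, $D=2m+2$ and $L_P=2$ such that, for every product law $\lambda$ on $\mathcal X^N$, some reward $r(\mu)$ with $M_R=L_R=1$ satisfies*
$$|\mathbb E\,r(\mu_2^N)-\mathbb E_\lambda\, r(\mu)|\ge c\sqrt{D/N}.$$
*For one such reward, $|v^N-v^{\rm C}|\ge c\gamma^2\sqrt{D/N}$, although the $V_t^{\rm C}$ are $C$-Lipschitz.*

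*(c) There is a model satisfying the hypotheses of (6), with $\rho=\frac12$ and $M_R,L_R,\ell,\Lambda\le1$, such that along even $N$,*
$$\lim_{N\to\infty}\sqrt N\,|v^N-v^{\rm C}|\ge\frac{\gamma^2}{25(1-\gamma)}.$$

When all $N_k\ge d$ we have $\bar e=e_1$, so (a) shows that the classical rate is tight. By (b), no reward-independent approximation by independent agents beats the per-step rate behind Theorem 1. It also shows that the dimension-free bound (6) fails under Assumptions 1 and 2 alone. By (c), the dependence of (6) on $N$ and $\gamma$ is optimal when $\rho>0$. The proofs are in Appendix D.

## 9. Conclusions

The growth of the MFC error with the number of classes is a bias of the classical model, and a finite-size correction removes it. For Hellinger-Lipschitz coefficients, the one-step defect of the corrected model has no exponential growth, and it is uniform in time under minorization.

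The full rate $N^{-1/2}$ beyond $\gamma S_P<1$ still requires Assumption 3 and a bound on $\Lambda$, which unstable models may lack. Our guarantees concern Lipschitz policies rather than arbitrary centralized ones. We have not studied the sample complexity of learning the corrected model.

## Appendix A. Proof of Theorem 1

We use the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1), summed over coordinates. If $G$ is a vector-valued function of independent variables, and $G^{(j)}$ is obtained by resampling variable $j$, then
$$\mathbb E|G-\mathbb EG|_2^2\le\tfrac12\sum_j\mathbb E|G-G^{(j)}|_2^2.\tag{7}$$

For later use, Lemma 2 and Section A.2 allow empirical distributions that give agent $i$ a weight $w_i$, with $\sum_iw_i=1$. The model of Section 3 has $w_i=1/N$.

### A.1 Helper Lemmas

**Lemma 1.** *Let $G$ be a function of independent variables whose values are distributions on at most $D$ points. If changing variable $j$ moves $G$ by at most $c_j$ in $L_1$, then $\mathbb E|G-\mathbb EG|_1\le\frac12(D\sum_jc_j^2)^{1/2}$.*

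*Proof.* The positive and negative parts of a zero-sum vector $z$ each have mass $|z|_1/2$, so $|z|_2^2\le|z|_1^2/2$. Hence (7) gives $\mathbb E|G-\mathbb EG|_2^2\le\frac14\sum_jc_j^2$. Apply Cauchy–Schwarz. ∎

**Lemma 2.** *Let independent agents $(\bar x_i^t,\bar u_i^t)$ start from the given initial states and move according to deterministic, time-dependent tables. Let $\bar\mu,\bar\nu$ be their empirical distributions. Suppose that, for every $i$ and at every time,*
$$\begin{aligned}
\mathbb E|\pi_i(\bar x_i,\bar\mu)-\tilde\pi_i(\bar x_i)|_1&\le L_Q\delta,\\
\mathbb E|P_i(\bar x_i,\bar u_i,\bar\mu,\bar\nu)-\tilde P_i(\bar x_i,\bar u_i)|_1&\le2L_P\delta,\\
\big|\mathbb E[r_i(\bar x_i,\bar u_i,\bar\mu,\bar\nu)-\tilde r_i(\bar x_i,\bar u_i)]\big|&\le2L_R\delta.
\end{aligned}\tag{8}$$
*Then $|\mathbb E\,r_i(x_i^t,u_i^t,\mu_t^N,\nu_t^N)-\mathbb E\,\tilde r_i^t(\bar x_i^t,\bar u_i^t)|\le S_RS_P^t\delta$ for all $i,t$.*

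*Proof.* Given the joint past, couple each draw of real agent $i$ maximally with the corresponding draw of independent agent $i$, independently over $i$. Put
$$d_t=2\max_i\mathbb P(x_i^t\ne\bar x_i^t),\qquad d_t'=2\max_i\mathbb P\big((x_i^t,u_i^t)\ne(\bar x_i^t,\bar u_i^t)\big).$$
Then $\mathbb E|\mu_t^N-\bar\mu_t|_1\le d_t$ and $\mathbb E|\nu_t^N-\bar\nu_t|_1\le d_t'$.

A maximal coupling fails with probability equal to half the $L_1$ distance. Separating the event that the two agents already disagree, and using (8), gives
$$d_t'\le d_t+L_Q(d_t+\delta),\qquad d_{t+1}\le d_t'+L_P(d_t+d_t'+2\delta).$$
Thus $d_t'+\delta\le(1+L_Q)(d_t+\delta)$ and $d_{t+1}+\delta\le S_P(d_t+\delta)$. Since $d_0=0$, we get $d_t+\delta\le S_P^t\delta$. The difference of expected rewards is at most
$$M_Rd_t'+L_R(d_t+d_t'+2\delta)\le S_R(d_t+\delta).\qquad∎$$

**Lemma 3.** *The maps $P_t^{\rm C}$ and $r_t^{\rm C}$ are Lipschitz with constants $S_P$ and $S_R$.*

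*Proof.* Let $s=\|q-q'\|$. Couple the two sample populations maximally, agent by agent, first the states and then the actions. The expected fraction of differing states is $s/2$. Hence $\mathbb E|\hat\mu-\hat\mu'|_1\le s$, and the tables $\tilde\pi$ differ by at most $L_Qs$.

The expected fraction of differing state–action pairs is then at most $(1+L_Q)s/2$. So $\mathbb E|\hat\nu-\hat\nu'|_1$ and $\frac1N\sum_i|\tilde a_i-\tilde a_i'|_1$ are at most $(1+L_Q)s$. The tables $\tilde P$ and $\tilde r$ differ by at most $L_P(2+L_Q)s$ and $L_R(2+L_Q)s$. Substitute in (1). ∎

### A.2 Proof of the Theorem

Use the tables (3) along the corrected trajectory. By induction, the independent agents of Lemma 2 have, at each time, the law of the sample population.

Fix $i$. In $(\bar\mu,\bar\nu)$, replace $(\bar x_i,\bar u_i)$ by an independent copy. The resulting pair $(\hat\mu,\hat\nu)$ has the same law and is independent of $(\bar x_i,\bar u_i)$. The replacement changes $\pi_i,P_i,r_i$ by at most $2L_Qw_i$, $4L_Pw_i$, $4L_Rw_i$, respectively.

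Now condition on $(\bar x_i,\bar u_i)$. The tables are the means of $\pi_i,P_i,r_i$ evaluated at $(\hat\mu,\hat\nu)$. Lemma 1 applies to $\pi_i$ with $c_j=2L_Qw_j$, and to $P_i$ with $c_j=4L_Pw_j$. Therefore (8) holds with
$$\delta=\Big(D\sum_jw_j^2\Big)^{1/2}+2\max_jw_j.\tag{9}$$
For $w_j=1/N$, this equals $\sqrt{D/N}+2/N$. Average Lemma 2 over $i$, use also the trivial bound $2M_R$, and take the discounted sum. ∎

### A.3 Proof of Corollary 1

For $\pi\in\Pi$, the tables $\tilde\pi_i^t$ along its corrected trajectory form a local policy. By induction, this policy has the same corrected trajectory and rewards as $\pi$. So $v^{\rm C}$ has the same supremum over local policies as over $\Pi$. Apply Theorem 1 twice. ∎

## Appendix B. Proofs of Theorems 2 and 3

Give each real agent two passive copies, a *shadow* and a *probe*, with the same class and initial state. Given the past, all $3N$ agents draw independently. Each uses its own state and action together with the distributions $\mu_t^N,\nu_t^N$ of the **real** agents.

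Let $\mathcal F$ be the $\sigma$-field of the whole real trajectory. The copies do not affect that trajectory. Hence, given $\mathcal F$, they are $2N$ independent Markov chains, and both copies of agent $i$ have state law $Q_{i,t}$ at time $t$.

Let $\mathcal M_t$ be the unconditional law of the $3N$ state–action pairs at time $t$. Let $\tau_i$ exchange real agent $i$ with its shadow, and put $\tau_J=\prod_{i\in J}\tau_i$ for $J\subseteq[N]$. These maps commute and leave the probes fixed.

### B.1 Exchange Lemmas

**Lemma 4.** *(i) The quantity $h^2$ is subadditive over product distributions.*

*(ii) For distributions $\lambda,\lambda'$ and Markov kernels $T,T'$,*
$$h^2(\lambda T,\lambda'T')\le h^2(\lambda,\lambda')+\max_zh^2(T_z,T'_z).$$

*(iii) For a distribution $\chi$ and $\alpha\in[0,1]$,*
$$h^2\big(\alpha\chi+(1-\alpha)\lambda,\ \alpha\chi+(1-\alpha)\lambda'\big)\le(1-\alpha)h^2(\lambda,\lambda').$$

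*Proof.* The affinity $\mathrm{Aff}(p,p')=\sum\sqrt{pp'}=1-h^2/2$ is multiplicative over products. By Cauchy–Schwarz,
$$\mathrm{Aff}(\lambda T,\lambda'T')\ge\sum_z\sqrt{\lambda(z)\lambda'(z)}\,\mathrm{Aff}(T_z,T_z').$$
Parts (i) and (ii) follow from $(1-a)(1-b)\ge1-a-b$. Part (iii) follows from $|\sqrt{a+b}-\sqrt{a+b'}|\le|\sqrt b-\sqrt{b'}|$. ∎

**Lemma 5.** *For all $i$ and $t$, $\ h^2(\mathcal M_t,\tau_i\mathcal M_t)\le108\,\ell^2\eta_t^2$.*

*Proof.* Fix $i$. For a kernel $T$, define $T'(z,z')=T(\tau_iz,\tau_iz')$, so that $\tau_i(\lambda T)=(\tau_i\lambda)T'$.

Suppose $T$ draws all actions, or all next states. Then $T_z$ and $T_z'$ are products of $3N$ factors. In both, each agent uses its own coordinates in $z$. The only difference is that, under $T'_z$, the shadow of $i$ replaces agent $i$ in the empirical distributions. This moves each empirical distribution by at most $2/N$.

*Actions.* By Assumption 3 and Lemma 4(i),
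$$h^2(T_z,T_z')\le3N(2\ell/N)^2=12\ell^2/N.$$

*Transitions.* Each factor moves by at most $4\ell/N$ in Hellinger distance. Put $\alpha=\rho^2/2$ and $\chi=\psi_{k(i)}\otimes\psi_{k(i)}$. Let $p$ and $p'$ be the joint laws of the next states of agent $i$ and its shadow under $T_z$ and $T'_z$. Both dominate $2\alpha\chi$.

Write $T=\alpha A+(1-\alpha)B$. The kernel $A$ draws this pair from $\chi$, and $B$ draws it from $(p-\alpha\chi)/(1-\alpha)$. All other factors are those of $T$. Since $\chi$ is symmetric, $\mathcal M_tA$ is $\tau_i$-invariant, and the pair factor of $B'_z$ is $(p'-\alpha\chi)/(1-\alpha)$.

Because $p-\alpha\chi\ge p/2$, and likewise for $p'$, we have entrywise
$$\big|\sqrt{p-\alpha\chi}-\sqrt{p'-\alpha\chi}\big|\le\sqrt2\,\big|\sqrt p-\sqrt{p'}\big|.$$
As $1-\alpha\ge\frac12$, the pair factors of $B_z$ and $B_z'$ have squared distance at most $4h^2(p,p')\le8(4\ell/N)^2$. Using $N\ge2$,
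$$h^2(B_z,B_z')\le(3N-2+8)(4\ell/N)^2\le96\ell^2/N.$$

*Recursion.* Let $s_t=h^2(\mathcal M_t,\tau_i\mathcal M_t)$. The initial states are $\tau_i$-invariant, so $s_0\le12\ell^2/N$. Apply Lemma 4(iii) and (ii) to the transition step, and then (ii) to the action step:
$$s_{t+1}\le(1-\alpha)\Big(s_t+\frac{96\ell^2}N\Big)+\frac{12\ell^2}N\le(1-\alpha)s_t+\frac{108\ell^2}N.$$
The claim follows from $\sum_{n=0}^t(1-\alpha)^n\le\min\{t+1,2/\rho^2\}$. ∎

**Lemma 6.** *Let $f$ be a real function of the $3N$ state–action pairs with $|f-f\circ\tau_i|\le c/N$ for all $i$. Let $\bar f=2^{-N}\sum_Jf\circ\tau_J$. Then $|\mathbb E_{\mathcal M_t}(f-\bar f)|\le6c\ell\eta_t$.*

*Proof.* Put $f_0=f$ and $f_i=\frac12(f_{i-1}+f_{i-1}\circ\tau_i)$, so that $f_N=\bar f$. The exchanges commute, so each $f_i$ satisfies the same difference bounds as $f$. Thus $g_i=f_{i-1}-f_i$ obeys $|g_i|\le c/(2N)$ and $g_i\circ\tau_i=-g_i$. By Lemma 5,
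$$|\mathbb E_{\mathcal M_t}g_i|=\tfrac12\big|\mathbb E_{\mathcal M_t}g_i-\mathbb E_{\tau_i\mathcal M_t}g_i\big|\le\frac c{4N}|\mathcal M_t-\tau_i\mathcal M_t|_1\le\frac{c\sqrt{108}}{2N}\,\ell\eta_t.$$
Sum over $i$. ∎

**Lemma 7.** *Let $\Psi$ be a vector-valued function with $|\Psi-\Psi\circ\tau_i|_2\le c/N$ for all $i$. Then*
$$\mathbb E_{\mathcal M_t}|\Psi-\Psi\circ\tau_{[N]}|_2\le c(1+12\ell)\eta_t.$$

*Proof.* The function $f=|\Psi-\Psi\circ\tau_{[N]}|_2$ satisfies Lemma 6 with constant $2c$.

Fix a configuration $z$, and let $J$ be a uniformly random subset of $[N]$. Resampling a fair bit changes it with probability $\frac12$. So (7) bounds the total variance of $\Psi(\tau_Jz)$ by $c^2/(4N)$. Since $J^c$ is also uniform, the triangle inequality through the common mean gives
$$\bar f(z)=\mathbb E_J|\Psi(\tau_Jz)-\Psi(\tau_{J^c}z)|_2\le c/\sqrt N\le c\eta_t.$$
Add the error $12c\ell\eta_t$ from Lemma 6. ∎

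### B.2 Proof of Theorem 2

Fix $t$ and suppress it where possible. Let $\mu^S,\nu^S$ be the empirical distributions of the shadows, and let $(y_j,v_j)$ be the state and action of probe $j$. Put $\zeta=4\ell(1+12\ell)\eta_t$.

Apply Lemma 7 to $\sqrt{\pi_j(y_j,\mu^N)}$ with $c=2\ell$, and to $\sqrt{P_j(y_j,v_j,\mu^N,\nu^N)}$ with $c=4\ell$. Since $|\cdot|_1\le2h$,
$$\mathbb E|\pi_j(y_j,\mu^N)-\pi_j(y_j,\mu^S)|_1\le\zeta,\tag{10}$$
$$\mathbb E|P_j(y_j,v_j,\mu^N,\nu^N)-P_j(y_j,v_j,\mu^S,\nu^S)|_1\le2\zeta.\tag{11}$$

Let $\tilde\pi,\tilde P,\tilde a$ be the corrected quantities at the profile $Q_t$, and define
$$a_j(x,u)=Q_{j,t}(x)\,\pi_j(x,\mu^N)(u),\qquad P_j^S(x,u)=\mathbb E[P_j(x,u,\mu^S,\nu^S)\mid\mathcal F].$$
Given $\mathcal F$, the shadows and the probes are two independent samples from $\bigotimes_ja_j$. In particular, $\tilde\pi_j(x)=\mathbb E[\pi_j(x,\mu^S)\mid\mathcal F]$. Write $\Delta=\frac1N\sum_j|a_j-\tilde a_j|_1$. Jensen's inequality, conditionally on $\mathcal F$ and the probes, turns (10) and (11) into
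$$\mathbb E\Delta\le\zeta,\qquad \mathbb E\sum_{x,u}a_j(x,u)\,|P_j(x,u,\mu^N,\nu^N)-P_j^S(x,u)|_1\le2\zeta.\tag{12}$$

*Dynamics.* Given $\mathcal F$, couple $\bigotimes_ja_j$ with $\bigotimes_j\tilde a_j$ so that the expected number of differing agents is $N\Delta/2$. Each differing agent changes $P_j$ by at most $8\ell/N$ in $L_1$. Hence $|P_j^S(x,u)-\tilde P_j(x,u)|_1\le4\ell\Delta$. By (1) and (4),
$$Q_{j,t+1}-P_t^{\rm C}(Q_t)_j=\sum_{x,u}\Big[a_j\big(P_j(\cdot,\cdot,\mu^N,\nu^N)-P_j^S\big)+a_j(P_j^S-\tilde P_j)+(a_j-\tilde a_j)\tilde P_j\Big](x,u).$$
Averaging the norms over $j$ and using (12) gives
$$\mathbb E\|Q_{t+1}-P_t^{\rm C}(Q_t)\|\le(2+4\ell+1)\zeta=C_2\eta_t.$$

*Rewards.* Let $R$ denote the average reward of a configuration of $N$ state–action pairs, computed with its own empirical distributions. Changing one pair changes $R$ by at most $c_R/N$, where $c_R=2M_R+4L_R$. We make three comparisons.

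First, $R(\text{real})$ and $R(\text{shadows})$ have the same symmetrization. By Lemma 6, their expectations differ by at most $12c_R\ell\eta_t$.

Second, the coupling above shows that $\mathbb E[R(\text{shadows})\mid\mathcal F]$ is within $c_R\Delta/2$ of the mean of $R$ under $\bigotimes_j\tilde a_j$.

Third, that mean is within $4L_R/N\le c_R\eta_t$ of $r_t^{\rm C}(Q_t)$, by the independent-copy replacement of Section A.2.

The total expected error is at most $c_R[12\ell+2\ell(1+12\ell)+1]\eta_t=C_1\eta_t$. ∎

### B.3 Proof of Theorem 3

Since the $V_t$ are uniformly bounded,
$$V_0(q_0)=\sum_t\gamma^t\,\mathbb E[V_t(Q_t)-\gamma V_{t+1}(Q_{t+1})].$$
By hypothesis,
$$|V_t(Q_t)-\gamma V_{t+1}(Q_{t+1})-r_t^{\rm C}(Q_t)|\le\varepsilon+\gamma\Lambda\|Q_{t+1}-P_t^{\rm C}(Q_t)\|.$$
Theorem 2 therefore gives
$$|v^N-V_0(q_0)|\le\sum_t\gamma^t\big[\varepsilon+(C_1+\Lambda C_2)\eta_t\big].$$
Under the probability weights $(1-\gamma)\gamma^t$, the mean of $t+1$ is $(1-\gamma)^{-1}$. By concavity, $(1-\gamma)\sum_t\gamma^t\eta_t\le\sqrt{H/N}$. This proves (5). Taking $V_t=V_t^{\rm C}$ gives (6). ∎

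### B.4 The Congestion Example

All transition probabilities lie in $[\frac18,\frac78]$, and we may take $L_P=1$, $L_Q=0$. Hence $\ell=\sqrt2$ and $\rho=\frac14$ are admissible.

With $m_i=q_i(1)$, the corrected update is $m_i\mapsto b_{k(i)}+m_i/2-\tilde g(m)$. Here $\tilde g$, the mean of $g$ over the sample population, is multilinear with partial derivatives in $[0,1/N]$.

Consider two trajectories with initial differences $\Delta_i$, and let $s=\frac1N\sum_i|\Delta_i|$. Their differences at time $t$ have the form $2^{-t}\Delta_i+z_t$, with $z_0=0$. By the mean value theorem, for some $c_{i,t}\in[0,1/N]$,
$$z_{t+1}=\Big(\tfrac12-\sum_ic_{i,t}\Big)z_t-2^{-t}\sum_ic_{i,t}\Delta_i.$$
Thus $|z_{t+1}|\le|z_t|/2+2^{-t}s$, and by induction $|z_t|\le2t\,2^{-t}s$. The $t$-step map is therefore $(1+2t)2^{-t}$-Lipschitz. These constants sum to $6$, so Lemma 3 gives $\Lambda\le6S_R$.

## Appendix C. Proof of Theorem 4

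**(a)** Dividing the collection of per-class distributions by $K$ gives the empirical distribution with weights $w_i=1/(KN_{k(i)})$. In this variable the Lipschitz constants are $K\bar L_R,K\bar L_P,K\bar L_Q$. Hence $S_P=\bar S_P$ and $S_R\le K\bar S_R$. By (9), $\delta\le\frac3K(D\sum_k1/N_k)^{1/2}$. Apply Lemma 2 and sum over time.

**(b)** Put $s=\sqrt{D/N}$. By Lemma 1 with $c_j=2/N$, each aggregate empirical distribution of an independent population has expected $L_1$ distance at most $s$ from its mean. So the classical tables (2) satisfy (8) with $\delta=s$. Conclude as in Section A.2.

**(c)** At any profile, the same estimate shows that the tables $\tilde\pi$ in (2) and (3) differ by at most $L_Qs$. The two mean action distributions then differ by at most $L_Qs$. Hence the tables $\tilde P$ and $\tilde r$ differ by at most $L_P(2+L_Q)s$ and $L_R(2+L_Q)s$. By (1),
$$\|P_t^{\rm C}(q)-P_t^{\rm MF}(q)\|\le S_Ps,\qquad|r_t^{\rm C}(q)-r_t^{\rm MF}(q)|\le S_Rs.$$
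Apply Theorem 3 to $V_t=V_t^{\rm MF}$. ∎

## Appendix D. Proof of Theorem 5

A centred binomial variable $Z$ with variance $s$ has $\mathbb EZ^4\le3s^2+s$. Hölder's inequality gives
$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\tfrac12\min\{s,\sqrt s\}.\tag{13}$$

### D.1 Proof of Part (a)

Let every next state be uniform on $\mathcal X$, and put $F(\mu)=\sum_{x,k}|\mu(x,k)-\frac{N_k}{Nd}|$. For $t\ge1$, each count in class $k$ is binomial with variance at least $N_k/(2d)$. So (13) gives $b:=\mathbb EF(\mu_t^N)\ge\bar e/4$. On the classical trajectory, $F=0$ for $t\ge1$.

Take $\mathcal U=\{0,1\}$ and $r=u\,(F(\mu)-b/2)$. Always playing $1$ gives $v^N-v^{\rm MF}=\gamma b/(1-\gamma)$. A local policy optimal for $v^{\rm MF}$ must play $0$ in every state and class at all $t\ge1$. Playing $1$ at those times would earn $b/2$ more per step in the real system. ∎

### D.2 Proof of Part (b)

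The states are $\mathsf{start}$, $y_1,\dots,y_m$, $z_1,\dots,z_m$, and an absorbing state $\mathsf{stop}$. All agents begin at $\mathsf{start}$, from which they move to a uniform $y_j$. From any $y$-state, an agent moves to $z_j$ with probability $(\mu(y_j)-1/m)_+$, and to $\mathsf{stop}$ with the remaining probability. Every $z$-state leads to $\mathsf{stop}$. Thus $L_P=2$ is admissible.

Write $p_j=(\mu_1^N(y_j)-1/m)_+=Z_+/N$. Here $Z$ is a centred binomial with variance $s\ge N/(2m)\ge1$. By (13) and Cauchy–Schwarz,
$$\bar p:=\mathbb Ep_j\ge\frac1{6\sqrt{mN}},\qquad\mathbb P(p_j=0)\ge\frac{(\mathbb EZ_-)^2}{s}\ge\frac1{16}.$$

Given $\lambda$, set $\beta_j=\mathbb E_\lambda\,\mu(z_j)$ and
$$r(\mu)=\sum_j\big(|\mu(z_j)-\beta_j|-\beta_j\big).$$
This reward is $1$-Lipschitz and bounded by $1$. Independence under $\lambda$ gives
$$\mathbb E_\lambda|\mu(z_j)-\beta_j|\le\sqrt{\beta_j/N}\le\frac{\beta_j}{33}+\frac{33}{4N}.$$
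In the real system, conditional Jensen gives
$$\mathbb E|\mu_2^N(z_j)-\beta_j|\ge\mathbb E|p_j-\beta_j|\ge\max\Big\{\frac{\beta_j}{16},\ \bar p-\beta_j\Big\}\ge\frac{\beta_j+\bar p}{33}.$$
The gap in expected reward is therefore at least $\frac1{198}\sqrt{m/N}-\frac{33m}{4N}$. This is at least $c\sqrt{D/N}$ when $N\ge Cm$ with $C$ large.

Finally, let $\lambda$ be the law of the sample states of the corrected model at time $2$. In both systems the reward vanishes at all other times, which gives the bound on $|v^N-v^{\rm C}|$. Every profile is absorbed within three steps. By Lemma 3, the $V_t^{\rm C}$ are Lipschitz with constant $S_R(1+S_P+S_P^2)=93$. ∎

### D.3 Proof of Part (c)

Take one class, one action, $\mathcal X=\{0,1\}$, and
$$P(x,\mu)(1)=\tfrac14+\tfrac12\mu(1),\qquad r(\mu)=|\mu(1)-\tfrac12|.$$
Start half of the agents in each state. Then $\rho=\ell=\frac12$ are admissible. The corrected update and reward are $\frac12$-Lipschitz, so $\Lambda\le1$. For $t\ge1$, the corrected sample population consists of independent fair bits.

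Let $Z_t=2\sqrt N(\mu_t^N(1)-\frac12)$, so that $Z_0=0$. Given $Z_t$, the variable $Z_{t+1}-Z_t/2$ is a centred, scaled binomial with variance $1-Z_t^2/(4N)$. Hence $\mathbb EZ_t^2\le\frac43$ for all $t$ and $N$.

By induction and the central limit theorem, $Z_t$ converges in law to a centred Gaussian with variance $\sigma_t^2=\sum_{n<t}4^{-n}$. This variance is at least $\frac54$ for $t\ge2$. The second-moment bound gives uniform integrability and permits dominated convergence in $t$. Therefore
$$\sqrt N\,(v^N-v^{\rm C})\longrightarrow\sum_{t\ge1}\gamma^t\,\frac{\sigma_t-1}{\sqrt{2\pi}}\ \ge\ \frac{\gamma^2}{25(1-\gamma)}.\qquad∎$$
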